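# Wasserstein registration at the parametric rate in every dimension, with an asymptotically exact test of fit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $J$ independent samples of size $n$ in $\mathbb R^p$, each drawn from a parametric deformation of one unknown template. Lescornel and Loubes estimated the deformations by minimal Wasserstein distance and proved asymptotic normality for $p=1$. For $p\ge5$ their estimator misses the rate $n^{-1/2}$, already for dilations. We show that subtracting the matching cost between the two halves of each sample removes this effect of the dimension.

We assume that the template has a continuous positive density on the closure of a bounded connected Lipschitz domain, and that the deformations are $C^2$, identifiable and nondegenerate. For every $p$, the corrected estimator is then $\sqrt n$-asymptotically normal around the true parameter, and permuting the residuals gives asymptotically exact confidence regions. If the density is also Lipschitz on some ball, the same permutations give a test of the model with asymptotically exact level. In every dimension, this test detects departures of size $n^{-1/4}$ in any fixed smooth direction transverse to the model.

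AMS Classification: 62F12, 62G09, 62G10, 49Q22.
Keywords: registration of distributions, Wasserstein distance, random matching, permutation test.

## 1 Introduction

When one population is measured several times under different conditions, each sample carries its own distortion, which must be removed before the samples are pooled. Lescornel and Loubes [17] modelled these distortions by a known parametric family acting on an unknown template. They chose the parameters that bring the unwarped samples closest in quadratic Wasserstein distance, and proved a central limit theorem for real observations. Their proof uses quantile functions, and they give this as the reason for not treating $\mathbb R^p$.

Later work on this model established further consistency results [1] and goodness-of-fit procedures on the line [5, 6]. For one-sample minimum Wasserstein estimation, the limit theorem of [2] is also univariate, as is the justification of the parametric bootstrap test in [15]. In general dimension the empirical cost satisfies a central limit theorem [7], but the limit degenerates when the two laws coincide, which is the case after registration. Finer fluctuations of the one-sample cost are known on the flat torus [11, 12]. Functionals of empirical potentials and maps have Gaussian limits centred at their population values in the one-sample problem in dimensions two and three [13, 16].

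Higher dimensions present a real obstacle. The squared distance between two samples from the same density is at least of order $n^{-2/p}$, whereas a $\sqrt n$ limit theorem requires the increments of the criterion up to an error $o(1/n)$. A deformation can lower the criterion merely by shrinking a sample, and we shall see that this destroys the parametric rate for $p\ge5$.

We prove that a correction without tuning parameter overcomes this obstacle. Split each sample in two and subtract the cost of matching its halves to each other. For a template with a continuous positive density on a compact connected Lipschitz domain, and for smooth, identifiable and nondegenerate deformations, we obtain in every dimension:

- a $\sqrt n$ central limit theorem centred at the true parameter, whose limit for $p=1$ is that of [17];
- confidence regions with asymptotically exact coverage;
- a consistent test of the model, whose level is asymptotically exact if the density is Lipschitz on some ball.

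To our knowledge these are the first such results for unregularized Wasserstein registration in arbitrary dimension. We do not claim semiparametric efficiency or optimal power.

The idea of subtracting within-sample costs is not new. It appears in generative modelling [21, 10] and in the estimation of Wasserstein distances [19]. Our contribution is to show that it is accurate to the order that inference requires, including after residuals have been permuted.

The proof starts from a theorem of Xu [24], according to which the leave-one-out cells of an optimal matching have Dirichlet masses. We combine it with a covariance inequality, derived from an exchange property in the spirit of Shapley [22], and with a Sobolev inequality on transport cells. The latter adapts an argument from finite volume theory [9] and is related to the stability estimates of [8]. Uniformity in the parameter comes from a convexity argument as in [20], and ties between permuted statistics are excluded by a perturbation argument in the manner of [4].

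Section 2 defines the criterion. Section 3 gives the limit law of the estimator, and Section 4 treats confidence regions and the test. Examples are in Section 5 and proofs are in the Appendix.

## 2 Deformation model and corrected criterion

For two lists $x,y$ of $m$ points of $\mathbb R^p$, set
$$W(x,y)=\min_{\sigma\in\mathfrak S_m}\frac1m\sum_{i=1}^m|x_{\sigma(i)}-y_i|^2 .$$
This is the squared distance $W_2^2$ between their empirical measures.

The integers $p\ge1$ and $J\ge2$ are fixed, and $n=2m$ tends to infinity. Let $\varepsilon=(\varepsilon_{ij})$ be an unobserved $n\times J$ array of independent points with unknown law $\mu$. We observe
$$X_{ij}=\varphi_{\theta_j^\star}(\varepsilon_{ij}),\qquad 1\le i\le n,\quad 1\le j\le J, \tag{1}$$
where $(\varphi_\lambda)_{\lambda\in\Lambda}$ is known and $\Lambda\subset\mathbb R^d$ is compact. As in [17, Section 4], the first sample is the reference. Thus $\theta_1=\theta_1^\star$ is fixed, and the parameter is $\theta=(\theta_2,\dots,\theta_J)\in\Theta=\Lambda^{J-1}$.

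Let $Z(\theta)$ be the array with entries $\varphi_{\theta_j}^{-1}(X_{ij})$ and columns $Z_j(\theta)$. The estimator $\widehat\theta^n$ of [17] minimizes
$$M_n(\theta)=\sum_{j=2}^JW\big(Z_j(\theta),Z_{j-1}(\theta)\big).$$

For any array $Z$, let $Z_j'$ and $Z_j''$ be the first and last $m$ entries of column $j$. Define its *corrected cost* by
$$\mathcal C(Z)=\frac12\sum_{j=2}^J\Big[W(Z_j',Z_{j-1}')+W(Z_j'',Z_{j-1}'')-W(Z_j',Z_j'')-W(Z_{j-1}',Z_{j-1}'')\Big]. \tag{2}$$
Our estimator and test statistic are
$$\widetilde\theta^n\in\arg\min_{\theta\in\Theta}\mathcal C(Z(\theta)),\qquad T_n=\min_{\theta\in\Theta}\mathcal C(Z(\theta)). \tag{3}$$
Any measurable choice of minimizer is allowed. One evaluation of (2) requires $3J-2$ assignment problems of size $n/2$.

## 3 Asymptotic analysis of the corrected estimator

### 3.1 Assumptions

The first assumption is the multivariate form of the conditions on the template used for the limit theorem of [17].

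**A1.** The law $\mu$ is carried by a bounded connected open set $\Omega\subset\mathbb R^p$ with Lipschitz boundary. Its density $\rho$ extends to a continuous positive function on $\overline\Omega$.

Next we ask for smoothness and identifiability.

**A2.** There are open sets $I_a\supset\overline\Omega$ and $I_b$ such that $\varphi_\lambda:I_a\to I_b$ is a bijection for all $\lambda$ in a neighbourhood of $\Lambda$. Both $\varphi_\lambda(x)$ and $\varphi_\lambda^{-1}(x)$ are $C^2$ in $(\lambda,x)$.

**A3.** For $j\ge2$, the point $\theta_j^\star$ is interior to $\Lambda$, and no other $\lambda\in\Lambda$ satisfies $(\varphi_\lambda)_\#\mu=(\varphi_{\theta_j^\star})_\#\mu$.

Write $\|\cdot\|$ for the norm of $L^2(\mu)$. For a vector field $v\in L^2(\mu)$, let $u[v]\in H^1(\Omega)$ be the solution of
$$\int\nabla u[v]\cdot\nabla\chi\,d\mu=\int v\cdot\nabla\chi\,d\mu\quad\text{for all }\chi\in H^1(\Omega),\qquad\int u[v]\,d\mu=0 .$$
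Thus $\nabla u[v]$ is the projection of $v$ on gradients. Put
$$v_j(x)=\partial_\lambda\varphi_\lambda^{-1}\big(\varphi_{\theta_j^\star}(x)\big)\big|_{\lambda=\theta_j^\star}\in\mathbb R^{p\times d},$$
and define $u_j:\Omega\to\mathbb R^d$ by $e\cdot u_j=u[v_je]$ for $e\in\mathbb R^d$. The last assumption says that no infinitesimal deformation preserves $\mu$.

**A4.** For $j\ge2$, the $d$ components of $u_j$ are linearly independent.

### 3.2 Estimation of $\theta^\star$

For $h=(h_2,\dots,h_J)$, set $h_1=0$ and
$$w_j^h=h_j\cdot u_j-h_{j-1}\cdot u_{j-1}\quad(2\le j\le J),\qquad w_1^h=w_{J+1}^h=0 .$$
Define symmetric matrices $\Gamma,\Sigma$ and a random vector $\Delta_n=\Delta_n(\varepsilon)$ by
$$h^\top\Gamma h=\sum_{j=2}^J\|\nabla w_j^h\|^2,\qquad h^\top\Sigma h=\sum_{j=1}^J\|w_j^h-w_{j+1}^h\|^2,$$
$$h\cdot\Delta_n=\frac1n\sum_{i=1}^n\sum_{j=1}^J(w_j^h-w_{j+1}^h)(\varepsilon_{ij}). \tag{4}$$
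If either quadratic form vanishes at $h$, then all $w_j^h$ vanish, and A4 gives $h=0$. So both matrices are positive definite.

**Theorem 3.1.** *Under A1 to A4, for every $p\ge1$,*
$$\widetilde\theta^n-\theta^\star=-\Gamma^{-1}\Delta_n+o_{\mathbb P}(n^{-1/2}),\qquad\text{hence}\qquad\sqrt n\,(\widetilde\theta^n-\theta^\star)\rightharpoonup\mathcal N(0,\Gamma^{-1}\Sigma\Gamma^{-1}).$$
*Moreover $T_n=\mathcal C(\varepsilon)-\Delta_n^\top\Gamma^{-1}\Delta_n+o_{\mathbb P}(1/n)$.*

For $p=d=1$ we have $u_j'=v_j$, and an integration by parts in (4) gives the limit of [17, Theorem 4.1]. Splitting the samples therefore costs no asymptotic variance. The theorem also shows that the registered points $Z_{ij}(\widetilde\theta^n)$ are uniformly within $O_{\mathbb P}(n^{-1/2})$ of the unobserved $\varepsilon_{ij}$.

The correction cannot be omitted in general. Let $(X,Y)$ be a uniformly chosen pair of the optimal matching between two independent $m$-samples from $\mu$, and set
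$$\kappa_m(v)=\mathbb E\big[(X-Y)\cdot(v(X)-v(Y))\big].$$

**Proposition 3.2.** *Assume A1 to A4, and define $\mathfrak b_n$ by $h\cdot\mathfrak b_n=\sum_{j\ge2}\kappa_n(v_jh_j+v_{j-1}h_{j-1})$. Then*
$$\widehat\theta^n-\theta^\star=-\Gamma^{-1}(\Delta_n+\mathfrak b_n/2)+o_{\mathbb P}(n^{-1/2}+|\mathfrak b_n|).$$
*If $\varphi_\lambda(x)=\lambda x$ with $\Lambda\subset(0,\infty)$ and $p\ge5$, there is $c>0$ such that $\mathbb P(|\widehat\theta^n-\theta^\star|\ge cn^{-2/p})\to1$.*

### 3.3 Expansion of a matching cost

All our results rest on one expansion. It allows each point to be deformed according to a random label, because a permuted sample mixes residuals from different columns.

A *regular family* is a $C^2$ map $(t,x)\mapsto a_t(x)\in\mathbb R^p$ with $a_0=\mathrm{id}$, defined for $t$ near the origin of a Euclidean space and $x$ near $\overline\Omega$. Its *velocity* is the field $\frac d{ds}a_{st}|_{s=0}$, which is linear in $t$. Random functions $R_m$ are called *negligible* if
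$$\sup_{|t|\le\delta_m}\frac{|R_m(t)|}{|t|^2+1/m}\to0\quad\text{in probability, for every sequence }\delta_m\to0 .$$

**Proposition 3.3.** *Assume A1. Let $a_{t,\ell}$ and $b_{t,\ell}$, $1\le\ell\le L$, be regular families. Let $\dot a_t$ and $\dot b_t$ be their velocities averaged over $\ell$, and put $w_t=u[\dot a_t-\dot b_t]$. Let $X_i,Y_i\sim\mu$ and uniform labels $\ell_i,\ell_i'$, $1\le i\le m$, be all independent, and set*
$$F_m(t)=W\big((a_{t,\ell_i}(X_i))_i,\ (b_{t,\ell_i'}(Y_i))_i\big).$$
*Then, with $R_m$ negligible,*
$$F_m(t)=F_m(0)+\kappa_m(\dot a_t+\dot b_t)+\frac2m\sum_{i=1}^m\big(w_t(X_i)-w_t(Y_i)\big)+\|\nabla w_t\|^2+R_m(t). \tag{5}$$

The term $\kappa_m$ depends on the *sum* of the velocities, while the informative terms depend on their *difference*. Hence (2) cancels the former exactly and keeps the latter. No estimate of $\kappa_m$ is needed.

## 4 Confidence regions and goodness of fit

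Fix $B\ge1$, and draw uniform permutations $\tau_1,\dots,\tau_B$ of the $nJ$ cells of the array, independently of each other and of the data. Write $Z^\tau$ for an array $Z$ permuted by $\tau$. For each $k$, permute the residuals and deform them again:
$$X^{(k)}_{ij}=\varphi_{\widetilde\theta^n_j}\big(Z(\widetilde\theta^n)^{\tau_k}_{ij}\big).$$
Let $\widetilde\theta^{n,k}$ and $T_n^{(k)}$ be given by (3) for these data.

### 4.1 Confidence regions

**Theorem 4.1.** *Under A1 to A4, for every $p\ge1$, the vectors*
$$\sqrt n(\widetilde\theta^n-\theta^\star),\quad\sqrt n(\widetilde\theta^{n,1}-\widetilde\theta^n),\quad\dots,\quad\sqrt n(\widetilde\theta^{n,B}-\widetilde\theta^n)$$
*converge jointly to independent $\mathcal N(0,\Gamma^{-1}\Sigma\Gamma^{-1})$ vectors.*

Consequently, the ball centred at $\widetilde\theta^n$ whose radius is the $r$-th smallest of the distances $|\widetilde\theta^{n,k}-\widetilde\theta^n|$ has limiting coverage $r/(B+1)$. Neither $\rho$ nor $u_j$ has to be estimated.

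### 4.2 Testing the deformation model

Define the p-value
$$P_n=\frac{1+\#\{k:T_n^{(k)}\ge T_n\}}{B+1}.$$
A *transverse direction* is a list of $C^2$ vector fields $\zeta_1=0,\zeta_2,\dots,\zeta_J$ on $\mathbb R^p$ such that, for some $j$, the function $u[\zeta_j]$ is not a linear combination of the components of $u_j$.

**Theorem 4.2.** *Let $p\ge1$ be arbitrary.*

1. *Assume (1) and A1 to A4, and suppose that $\rho$ is Lipschitz on some ball contained in $\Omega$. Then $\mathbb P(P_n\le r/(B+1))\to r/(B+1)$ for $r=1,\dots,B$.*
2. *Assume A2. Suppose that the $J$ samples are drawn from fixed laws $\mu_j$ with compact supports in $I_b$, and that no $\theta\in\Theta$ makes all the laws $(\varphi_{\theta_j}^{-1})_\#\mu_j$ equal. Then $\mathbb P(P_n=1/(B+1))\to1$.*
3. *Assume A1 to A4, and let $X_{ij}=\varphi_{\theta_j^\star}(\varepsilon_{ij}+s_n\zeta_j(\varepsilon_{ij}))$ for a transverse direction. If $s_n\to0$ and $\liminf n^{1/4}|s_n|>0$, then $\mathbb P(P_n=1/(B+1))\to1$.*

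The proof of the first statement does not need a limit law for $T_n$. We show that the permuted statistics are within $o_{\mathbb P}(1/n)$ of those obtained by permuting $\varepsilon$ itself. The latter are exchangeable with $T_n$, and we prove that they are separated at the scale $1/n$.

## 5 Applications

Throughout this section $\mu$ satisfies A1 and the true parameters are interior.

### 5.1 Example 1: Location and scatter

Let $\varphi_{(S,c)}(x)=Sx+c$, with $S$ symmetric positive definite, and let $C$ be the covariance matrix of $\mu$. The deformed covariance $SCS$ determines the square of $C^{1/2}SC^{1/2}$. So the map from $(S,c)$ to the deformed mean and covariance is injective, with injective differential. This gives A3. It also gives A4, on testing the equation for $u[v]$ against polynomials of degree two. Our theorems thus apply with no further identifiability condition.

### 5.2 Example 2: Groups of transformations

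Let $\lambda$ be a chart of a Lie group acting smoothly on $I_a=I_b$, and suppose that only the identity element preserves $\mu$. Then A3 holds. If a generator $v$ has $u[v]=0$, then $\int v\cdot\nabla\chi\,d\mu=0$ for all smooth $\chi$, so its flow preserves $\mu$. Hence A4 holds too.

This covers the coordinatewise power transforms $x_k\mapsto c_kx_k^{\lambda_k}$ on $(0,\infty)^p$, with $c_k,\lambda_k>0$. It also covers rigid motions of a template without symmetry, which is the Wasserstein Procrustes problem [14]. For rigid motions $(x-y)\cdot(v(x)-v(y))=0$, so $\mathfrak b_n=0$ and the corrected and uncorrected estimators are asymptotically equivalent.

## A Appendix

The external results that we use are stated in Section A.7.

### A.1 Linear statistics of an optimal matching

Let $\nu$ be the product of $\mu$ and the uniform law on $\{1,\dots,L\}$. Its points are written $\xi=(y,\ell)$. A *configuration* of accuracy $\delta$ consists of:

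- $C^2$ maps $b_\ell:\mathbb R^p\to\mathbb R^p$ with $\|b_\ell-\mathrm{id}\|_{C^1}\le\delta$ and $\|D^2b_\ell\|_\infty\le K$;
- distinct points $z_1,\dots,z_m$ within distance $\delta$ of $\Omega$;
- positive masses $D_1,\dots,D_m$ with sum one.

We take $\delta\le1/2$ small enough that the sets $b_\ell(\Omega)$ all contain a fixed ball. In this subsection, constants $C$ depend only on $\mu$, $L$ and $K$.

Put $b(\xi)=b_\ell(y)$ and $c_r(\xi)=|z_r-b(\xi)|^2$. For $r\ne s$, the difference $c_r-c_s$ has an atomless law under $\nu$. Hence a sample $\xi_1,\dots,\xi_m$ from $\nu$ has almost surely a unique optimal matching $\sigma$ to the $z_r$. Likewise, the optimal allocation of $\nu$ to the $z_r$ with masses $D_r$ is unique and is given by a map $\xi\mapsto\iota(\xi)$. Its cost is $V=W_2^2(\sum_rD_r\delta_{z_r},b_\#\nu)$.

The first lemma compares a matching with its leave-one-out averages.

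**Lemma A.1.** *Fix $b$ and $z$. Let $k$ be bounded and measurable, put $k_i=k(z_{\sigma(i)},\xi_i)$, and let $\mathbb E_i$ integrate over $\xi_i$ only. Then*
$$\mathbb E\Big(\sum_{i=1}^m(k_i-\mathbb E_ik_i)\Big)^2\le m\,\mathbb Ek_1^2 .$$

*Proof.* It suffices to show that the first two summands have nonpositive covariance. Add an independent point $\xi_0\sim\nu$. Let $\sigma^i$ be the optimal matching when $\xi_i$ is left out, so that $\sigma^0=\sigma$. We claim that almost surely
$$\sigma^2(1)=\sigma(1)\quad\text{or}\quad\sigma^1(2)=\sigma(2). \tag{6}$$

Form a directed graph on $\{0,\dots,m\}$. For $i'\notin\{0,i\}$, the arc $i\to i'$ means that $\xi_i$ takes the partner of $\xi_{i'}$, and its length is $c_{\sigma(i')}(\xi_i)-c_{\sigma(i')}(\xi_{i'})$. Cycles have positive length because $\sigma$ is uniquely optimal. A matching that leaves out $\xi_2$ differs from $\sigma$ by a path from $0$ to $2$ and some cycles. So $\sigma^2$ is obtained from a shortest such path, and $\sigma^1$ from a shortest path from $0$ to $1$.

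If (6) fails, the first path visits $1$ and the second visits $2$. Writing $l$ for the shortest path length, we get
$$l(0,2)\ge l(0,1)+l(1,2),\qquad l(0,1)\ge l(0,2)+l(2,1).$$
Then $l(1,2)+l(2,1)\le0$, which contradicts the positivity of cycles. This proves (6).

Now condition on $\xi_3,\dots,\xi_m$, and write $k_1=f(\xi_1,\xi_2)$ and $k_2=f(\xi_2,\xi_1)$. By (6),
$$\big(f(\xi_1,\xi_2)-f(\xi_1,\xi_0)\big)\big(f(\xi_2,\xi_1)-f(\xi_2,\xi_0)\big)=0 .$$
Insert the Hoeffding decomposition $f(\xi,\xi')=f_0+f_1(\xi)+f_2(\xi')+f_{12}(\xi,\xi')$ and take expectations. Orthogonality leaves
$$\mathbb Ef_2(\xi_0)^2+\mathbb E\big[f_{12}(\xi_1,\xi_2)f_{12}(\xi_2,\xi_1)\big]=0 .$$
Since $k_1-\mathbb E_1k_1=f_1(\xi_1)+f_{12}(\xi_1,\xi_2)$, and similarly for $k_2$, the second expectation is the required covariance. It is therefore nonpositive. ∎

**A smoothed allocation.** To differentiate the optimal allocation, we smooth it with a parameter $\beta\ge1$, which will be sent to infinity. For $\alpha\in\mathbb R^m$ and $y\in\mathbb R^p$, set
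$$\psi(y)=-\frac1\beta\log\sum_re^{\beta(\alpha_r-|z_r-y|^2)},\qquad q_r(y)=e^{\beta(\alpha_r+\psi(y)-|z_r-y|^2)} .$$
The function $\alpha\mapsto\sum_rD_r\alpha_r+\int\psi\circ b\,d\nu$ is strictly concave and coercive modulo constants. We take for $\alpha$ its maximizer, which is characterized by $\int q_r\circ b\,d\nu=D_r$, and we call the maximum $V_\beta$.

Let $\mathrm{Cov}_y$ and $\mathrm{Var}_y$ refer to the probabilities $q_r(y)$ on the index $r$. For families $f=(f_r(\xi))$ and $f'=(f_r'(\xi))$, put
$$\mathcal I(f)=\int\sum_rq_r(b(\xi))f_r(\xi)\,d\nu,\qquad Q(f,f')=\beta\int\mathrm{Cov}_{b(\xi)}(f(\xi),f'(\xi))\,d\nu,$$
and $Q(f)=Q(f,f)$. A kernel $k(z,\xi)$ is identified with the family $k(z_r,\xi)$. A vector $U\in\mathbb R^m$ is a family that does not depend on $\xi$. Let $\Pi f\in\mathbb R^m$ be the $Q$-orthogonal projection of $f$ on such vectors, normalized by $\sum_rD_r(\Pi f)_r=0$.

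The difference $\mathcal I(c)-V_\beta$ is $\beta^{-1}$ times the average entropy of $(q_r)$. Together with weak duality, this gives
$$V_\beta\le V\le\mathcal I(c)\le V_\beta+\beta^{-1}\log m. \tag{7}$$
By uniqueness of the optimal allocation, $\mathcal I(f)\to\int f_{\iota(\xi)}(\xi)\,d\nu$ as $\beta\to\infty$, for every bounded $f$.

When the masses or costs vary smoothly, so does $\alpha$, by the implicit function theorem. Denoting derivatives by primes, the derivative of $\mathcal I(f)$ for fixed $f$ is $Q(f,\alpha'-c')$. In particular $\sum_rD_r'U_r=Q(U,\alpha'-c')$ for all $U\in\mathbb R^m$. If only the masses vary, we obtain
$$\mathcal I(f)'=\sum_rD_r'\,(\Pi f)_r. \tag{8}$$
If only the costs vary, then $\alpha'=\Pi c'$ modulo constants, and
$$V_\beta'=\mathcal I(c'),\qquad V_\beta''=\mathcal I(c'')-Q(c')+Q(\Pi c'). \tag{9}$$
Finally, put $\overline U(y)=\sum_rq_r(y)U_r$ and $\overline z(y)=\sum_rq_r(y)z_r$. Then
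$$\nabla\overline U(y)=2\beta\,\mathrm{Cov}_y(U,z),\qquad H(y):=D\overline z(y)=2\beta\,\mathrm{Cov}_y(z,z)\succeq0. \tag{10}$$

**Lemma A.2.** *Let $\gamma=1/(2p)$.*

*(a) We have $\int\operatorname{tr}H\circ b\,d\nu\le C$. Hence $Q(f)\le C$ whenever $|f_r-f_s|\le|z_r-z_s|$ for all $r,s$.*

*(b) If $\sum_rD_rU_r=0$, then*
$$\sum_rD_rU_r^2\le C\,Q(U),\qquad\sum_rD_r^{1-\gamma}U_r^2\le C\big(m^\gamma+\beta^{-1}\max_rD_r^{-\gamma}\big)Q(U).$$

*Proof.* (a) Let $A$ be a $C^1$ matrix field. Since $D(\overline z\circ b_\ell-b_\ell)=(H\circ b_\ell-\mathrm{Id})Db_\ell$, the divergence theorem gives
$$\Big|\int_\Omega A:(H\circ b_\ell-\mathrm{Id})\Big|=\Big|\int_\Omega(A\,Db_\ell^{-\top}):D(\overline z\circ b_\ell-b_\ell)\Big|\le C\|A\|_{C^1}\sup_\Omega|\overline z\circ b_\ell-b_\ell|. \tag{11}$$
Take $A=\mathrm{Id}$ for the first claim. The second follows from $\mathrm{Var}_y(f)=\frac12\sum_{r,s}q_rq_s(f_r-f_s)^2$.

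(b) Fix $\ell$, and put $F=\overline U\circ b_\ell$ and $e(y)=\beta\,\mathrm{Var}_{b_\ell(y)}(U)$. Then $\int_\Omega e\le CQ(U)$. Let $x(\cdot)$ be the image under $b_\ell$ of a segment $[y_0,y_1]\subset\Omega$ run at unit speed. By (10) and the Cauchy–Schwarz inequality,
$$|(\overline U\circ x)'|^2\le2e\;x'\cdot(\overline z\circ x)' .$$
The integral of $x'\cdot(\overline z\circ x)'$ is at most $C$, by integration by parts, because $\overline z$, $x'$ and $x''$ are bounded. Therefore
$$|F(y_0)-F(y_1)|^2\le C\int_{[y_0,y_1]}e .$$

Let $O\subset\Omega$ be open and star-shaped with respect to a ball, and let $F_O$ be the mean of $F$ on that ball. Averaging over $y_1$ in the ball and using polar coordinates, we get
$$|F(y_0)-F_O|^2\le C\int_\Omega e(y)\,|y-y_0|^{1-p}\,dy,\qquad y_0\in O .$$
The kernel is locally in $L^{1/(1-\gamma)}$. So the norm of $F-F_O$ in $L^{2/(1-\gamma)}(O)$ is at most $CQ(U)^{1/2}$.

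Finitely many such sets cover the connected set $\Omega$. The constants $F_O$ of two overlapping sets differ by at most $CQ(U)^{1/2}$. The same holds for different labels, since the sets $b_\ell(\Omega)$ share a ball. As $\int\overline U\circ b\,d\nu=0$, we conclude that
$$\big\|(\overline U\circ b)^2\big\|_{L^{1/(1-\gamma)}(\nu)}\le CQ(U).$$

Now multiply $U_r^2\le2(U_r-\overline U)^2+2\overline U^2$ by $q_rD_r^{-\gamma}$, sum over $r$ and integrate against $b_\#\nu$. The first term contributes at most $2\beta^{-1}\max_rD_r^{-\gamma}\,Q(U)$. For the second, use Hölder's inequality and the bound
$$\int\Big(\sum_rq_rD_r^{-\gamma}\Big)^{1/\gamma}d(b_\#\nu)\le\int\sum_rq_rD_r^{-1}\,d(b_\#\nu)=m .$$
This proves the second inequality. The first is obtained in the same way without the factor $D_r^{-\gamma}$. ∎

Call a sequence of kernels $k_m(z,y,\ell)$ *admissible* if $k_m$ is $C^1$ in $z$, and $k_m$ and $\nabla_zk_m$ converge uniformly on bounded sets to functions $k$ and $\nabla_zk$ that are continuous on $\mathbb R^p\times\overline\Omega\times\{1,\dots,L\}$. Its *slope* is $g(y,\ell)=\nabla_zk(y,y,\ell)$. We write $\overline g$ for the average of $g$ over $\ell$.

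**Lemma A.3.** *Consider configurations with $m\to\infty$, $\delta\to0$, $\beta\ge m$ and $\sum_rD_r\delta_{z_r}\rightharpoonup\mu$. Then $\mathcal I(c)\to0$, and for admissible kernels*
$$Q(k_m)\to\tfrac12\|g\|_{L^2(\nu)}^2,\qquad Q(\Pi k_m)\to\tfrac12\|\nabla u[\overline g]\|^2 .$$

*Proof.* We have $V\to0$, so $\mathcal I(c)\to0$ by (7). The gradient $\nabla\psi(y)=2(y-\overline z(y))$ is uniformly bounded on bounded sets and tends to zero in $L^2(b_\#\nu)$. Normalize $\psi$ to vanish at a fixed point of $\Omega$. By the Arzelà–Ascoli theorem and connectedness, $\psi\to0$ uniformly within distance $\delta$ of $\Omega$.

The inequality $q_r(z_r)\le1$ now gives $\max_r\alpha_r\le o(1)$. Hence, for each $\eta>0$ and large $m$,
$$\sup_{y\in\Omega,\ \ell}\ \beta\sum_{r:\,|z_r-y|>\eta}q_r(b_\ell(y))\le\beta m\,e^{-\beta\eta^2/2}\to0. \tag{12}$$
So the right side of (11) tends to zero. By Lemma A.2(a) and $H\succeq0$, it follows that $\int_\Omega A:H\circ b_\ell\to\int_\Omega\operatorname{tr}A$ for every $A$ continuous on $\overline\Omega$. In particular
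$$Q(g\cdot z)=\tfrac12\int g^\top(H\circ b)\,g\,d\nu\to\tfrac12\|g\|^2_{L^2(\nu)} .$$
On the ball of radius $\eta$ around $y$, the function $z\mapsto k_m(z,\xi)-g(\xi)\cdot z$ has a Lipschitz constant that tends to zero, uniformly in $\xi$, as $m\to\infty$ and then $\eta\to0$. The pairwise formula for the variance, (12) and Lemma A.2(a) give $Q(k_m-g\cdot z)\to0$. This proves the first limit.

For the second, fix $\eta>0$. Choose $\chi\in C_c^\infty(\mathbb R^p)$ and fields $\omega_\ell\in C_c^\infty(\Omega;\mathbb R^p)$ such that
$$\operatorname{div}\sum_\ell\omega_\ell=0,\qquad\|\nabla\chi-\nabla u[\overline g]\|\le\eta,\qquad\|g-\nabla\chi-\omega/\rho\|_{L^2(\nu)}\le2\eta .$$
To do so, approximate $\rho(\overline g-\nabla u[\overline g])$ using Theorem A.8, and approximate the fields $\rho(g(\cdot,\ell)-\overline g)$ by test fields with sum zero.

The kernels
$$k^0_m(z,y,\ell)=z\cdot\omega_\ell(b_\ell(y))\,\det Db_\ell(y)/\rho(y)$$
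are admissible with slope $\omega/\rho$. For large $m$, the support of $\omega_\ell$ lies in $b_\ell(\Omega)$. Then (10) and a change of variables give, for every $U$,
$$Q(k_m^0,U)=\frac1{2L}\int\sum_\ell\omega_\ell\cdot\nabla\overline U=0 .$$
Thus $\Pi k_m-\chi(z)=\Pi(k_m-\chi(z)-k_m^0)$ modulo constants. Since $\Pi$ decreases $Q$, the first limit yields
$$\limsup Q(\Pi k_m-\chi(z))\le2\eta^2,\qquad Q(\chi(z))\to\tfrac12\|\nabla\chi\|^2 .$$
Let $\eta\to0$. ∎

We apply this lemma to *random configurations*. In these, $\delta=\delta_m\to0$ and the maps $b_\ell$ are deterministic. The $z_r$ are i.i.d. from an absolutely continuous law that tends weakly to $\mu$, and $D$ is independent of them and uniform on the simplex. Since $\mathbb E\sum_rD_r^2\to0$, we have $\sum_rD_r\delta_{z_r}\rightharpoonup\mu$ in probability. The quantities in Lemma A.3 are bounded, by Lemma A.2(a). Their limits therefore hold in $L^1$, uniformly in $\beta\ge m$.

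**Lemma A.4.** *Match the points $z_r$ of a random configuration optimally to an independent sample $\xi_1,\dots,\xi_m$ from $\nu$. If $k_m$ is admissible and $k(y,y,\ell)=0$, then*
$$\limsup_{m\to\infty}\ m\operatorname{Var}\Big(\frac1m\sum_ik_m(z_{\sigma(i)},\xi_i)\Big)\le C\|\nabla u[\overline g]\|^2 .$$

*Proof.* The expected matching cost tends to zero, so $\mathbb E\,k_m(z_{\sigma(1)},\xi_1)^2\to0$. By Lemma A.1, replacing each summand by its $\mathbb E_i$-average changes the statistic by $o(m^{-1/2})$ in $L^2$.

By Theorem A.6, each of these averages has the law of $\lim_{\beta\to\infty}\mathcal I(k_m)$ in the random configuration. The variance of their mean is at most their common variance. It thus suffices to bound the variance of $\mathcal I=\mathcal I(k_m)$ and let $\beta\to\infty$.

Write $D_r=G_r/G$, where the $G_r$ are independent standard exponential variables with sum $G$. Then $G$ is independent of $(z,D)$. By (8), $\partial\mathcal I/\partial G_r=U_r/G$, where $U=\Pi k_m$.

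As $G_r\to0$, the value $\mathcal I$ tends to its value for the other $m-1$ points, which does not depend on $(z_r,G_r)$. Indeed,
$$|\alpha_r-\alpha_s-\beta^{-1}\log(D_r/D_s)|\le C .$$
So $q_r\to0$, the other differences $\alpha_s-\alpha_{s'}$ stay bounded, and any limit point solves the mass equations for $m-1$ points.

Let $f$ be $C^1$ on $(0,\infty)$ and continuous at $0$. The Cauchy–Schwarz inequality gives
$$|f(G_r)-f(0)|^2\le\gamma^{-1}G_r^\gamma\int_0^{G_r}x^{1-\gamma}f'(x)^2\,dx .$$
Since $\mathbb E[G_r^\gamma\mathbf 1_{G_r>x}]\le(1+x^\gamma)e^{-x}$, we obtain
$$\mathbb E|f(G_r)-f(0)|^2\le\gamma^{-1}\,\mathbb E\big[(G_r^{1-\gamma}+G_r)f'(G_r)^2\big].$$

Apply the Efron–Stein inequality to the independent pairs $(z_r,G_r)$, then this bound, then Lemma A.2(b). For $m\ge3$,
$$\begin{aligned}\operatorname{Var}\mathcal I&\le\gamma^{-1}\Big(\mathbb EG^{-1-\gamma}\ \mathbb E\sum_rD_r^{1-\gamma}U_r^2+\mathbb EG^{-1}\ \mathbb E\sum_rD_rU_r^2\Big)\\&\le\frac Cm\,\mathbb E\Big[\big(1+\beta^{-1}\max_rD_r^{-\gamma}\big)Q(U)\Big].\end{aligned}$$
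Here $Q(U)$ is bounded and $\max_rD_r^{-\gamma}$ is integrable. Let $\beta\to\infty$, then $m\to\infty$, and use Lemma A.3. ∎

### A.2 Proof of Proposition 3.3

Multiply $a_{t,\ell}-\mathrm{id}$ and $b_{t,\ell}-\mathrm{id}$ by a cutoff equal to one near $\overline\Omega$. The maps $b_{t,\ell}$ and the points $z_r=a_{t,\ell_r}(X_r)$ then define random configurations of accuracy $O(|t|)$. Put $\xi_i=(Y_i,\ell_i')$. The estimates of Steps 1 and 2 are proved along arbitrary sequences $t=t_m\to0$, so they hold uniformly on any shrinking ball.

**STEP 1: The variance of $R_m(t)$ is $o(|t|^2/m)$.**

Fix a coordinate direction $e$. For given $t$ the optimal matching is almost surely unique, and then $\partial_eF_m(t)=S^X+S^Y$, where
$$S^Y=\frac2m\sum_i\big(b_{t,\ell_i'}(Y_i)-z_{\sigma(i)}\big)\cdot\partial_eb_{t,\ell_i'}(Y_i)$$
and $S^X$ is the corresponding term for the other sample.

Take a smooth $\chi$ within $\eta$ of $u[\dot b_e]$ in $H^1(\Omega)$. The kernels
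$$k_m(z,y,\ell)=2(b_{t,\ell}(y)-z)\cdot\partial_eb_{t,\ell}(y)+2\chi(z)-2\chi(y)$$
satisfy the assumptions of Lemma A.4, with $\overline g=2(\nabla\chi-\dot b_e)$. Hence
$$\limsup\ m\operatorname{Var}\Big(S^Y+\frac2m\sum_i(\chi(z_i)-\chi(Y_i))\Big)\le C\eta^2 .$$
Replacing $\chi(z_i)$ by $\chi(X_i)$ adds an i.i.d. average of variance $o(1/m)$. Replacing $\chi$ by $u[\dot b_e]$ then adds one of variance at most $C\eta^2/m$. Letting $\eta\to0$, we find
$$\operatorname{Var}\Big(S^Y+\frac2m\sum_i\big(u[\dot b_e](X_i)-u[\dot b_e](Y_i)\big)\Big)=o(1/m).$$
Exchanging the two samples treats $S^X$. Together these bounds give $\operatorname{Var}(\partial_eR_m(t))=o(1/m)$. Since $R_m$ is Lipschitz and $R_m(0)=0$, integration along $[0,t]$ and Minkowski's inequality complete the step.

**STEP 2: The mean of $R_m(t)$ is $o(|t|^2)$.**

By Theorem A.6 and exchangeability, $\mathbb EF_m(t)=\mathbb EV$. Passing to a subsequence, we may assume that $t/|t|$ converges to a unit vector $e$.

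Suppose first that $L=1$. Differentiate the costs $c_r(y)=|a_t(X_r)-b_t(y)|^2$ along the segment $[0,t]$, run at unit speed. As a function of $z=a(X_r)$, the first derivative is
$$c'=2(z-b(y))\cdot\big(a'(a^{-1}(z))-b'(y)\big).$$
It is admissible with slope $g=2(\dot a_e-\dot b_e)$. The second derivative converges uniformly to a continuous kernel equal to $2|\dot a_e-\dot b_e|^2$ on the diagonal $z=y$. Since $\mathcal I(c)\to0$, we get $\mathcal I(c'')\to2\|\dot a_e-\dot b_e\|^2$.

By Lemma A.3 this is also the limit of $Q(c')$. So (9) gives $V_\beta''\to2\|\nabla w_e\|^2$ in $L^1$, uniformly on the segment and in $\beta\ge m$. Apply Taylor's formula to $\mathbb EV_\beta$ and let $\beta\to\infty$. Theorem A.6 identifies the limit of the first-order term, and we obtain
$$\mathbb EF_m(t)-\mathbb EF_m(0)=2\,\mathbb E\big[(X-Y)\cdot(\dot a_t(X)-\dot b_t(Y))\big]+\|\nabla w_t\|^2+o(|t|^2).$$
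Here $(X,Y)$ is a uniformly chosen matched pair at $t=0$. It has the same law as $(Y,X)$. Averaging over the two orders turns the first term into $\kappa_m(\dot a_t+\dot b_t)$, as required.

For general $L$, let $\overline b_t$ be the average of the maps $b_{t,\ell}$, and put $N_\ell=(b_{t,\ell}-\overline b_t)/|t|$. Keep the points $z_r$ fixed and use the maps $\overline b_t+sN_\ell$, for $0\le s\le|t|$. At $s=0$ the weights $q_r\circ b$ do not depend on $\ell$, and $\sum_\ell N_\ell=0$. Hence $V_\beta'=0$ at $s=0$.

The fields $N_\ell$ converge uniformly, say to $N$. The kernel $c'$ has slope $g=-2N$, with $\overline g=0$, and $c''=2|N_\ell|^2$. By (9) and Lemma A.3,
$$V_\beta''\to2\|N\|^2_{L^2(\nu)}-2\|N\|^2_{L^2(\nu)}=0 .$$
So replacing $b_{t,\ell}$ by $\overline b_t$ changes $\mathbb EF_m(t)$ by $o(|t|^2)$. After exchanging the samples, the same holds for $a_{t,\ell}$. This reduces the claim to $L=1$.

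**STEP 3: Uniformity in $t$.**

The function $F_m$ is a minimum of functions with uniformly bounded Hessians. So $R_m(t)-C|t|^2$ is concave near $0$, for a deterministic constant $C$.

Fix $\eta\in(0,1)$ and $s>0$. Consider the grid of mesh $\eta s$ in the centred cube of side $6s$. Its number of points depends only on $\eta$ and on the dimension of $t$. Jensen's inequality on each grid cell gives $R_m\ge-\max_{\rm grid}|R_m|-C\eta^2s^2$. If $t_0$ is a grid point nearest to $t$, concavity also gives $R_m(t)+R_m(2t_0-t)\le2R_m(t_0)+C\eta^2s^2$. Therefore
$$\sup_{|t|\le s}|R_m(t)|\le3\max_{\rm grid}|R_m|+C\eta^2s^2 .$$
By Steps 1 and 2 and Chebyshev's inequality, uniformly in $s\le2\delta_m$,
$$\mathbb P\Big(\sup_{|t|\le s}|R_m(t)|>(C+1)\eta^2s^2\Big)\le\frac{o(1)}{ms^2}.$$
We may assume that $\delta_m\ge m^{-1/2}$. The sum of these bounds over $s=2^km^{-1/2}\le2\delta_m$, $k\ge0$, tends to zero. As $\eta$ is arbitrary, $R_m$ is negligible. ∎

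### A.3 Expansion of the corrected cost

**Lemma A.5.** *Assume A1. Let $\tau$ be either the identity or a uniform permutation of the cells, independent of $\varepsilon$. Let $\ell(i,j)$ be the column from which $\varepsilon^\tau_{ij}$ comes. Given regular families $a_{t,j,\ell}$, let $\mathcal M(t)$ be the corrected cost of the array $a_{t,j,\ell(i,j)}(\varepsilon^\tau_{ij})$.*

*Let $\dot a_{t,j}$ be the velocity of $a_{t,j,j}$ if $\tau$ is the identity, and the average over $\ell$ of the velocities of $a_{t,j,\ell}$ otherwise. Put $w_{t,j}=u[\dot a_{t,j}-\dot a_{t,j-1}]$. Then, up to a negligible remainder,*
$$\mathcal M(t)=\mathcal C(\varepsilon^\tau)+\sum_{j=2}^J\Big[\frac2n\sum_{i=1}^n\big(w_{t,j}(\varepsilon^\tau_{ij})-w_{t,j}(\varepsilon^\tau_{i,j-1})\big)+\|\nabla w_{t,j}\|^2\Big].$$

*Proof.* For the identity, apply Proposition 3.3 with $L=1$ to each term of (2). The within-column terms have $w_t=0$. The terms in $\kappa_m$ cancel by linearity:
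$$2\kappa_m(\dot a_{t,j}+\dot a_{t,j-1})-\kappa_m(2\dot a_{t,j})-\kappa_m(2\dot a_{t,j-1})=0 .$$

For uniform $\tau$, the array $\varepsilon^\tau$ is i.i.d. and independent of the labels. If the labels were i.i.d. uniform, the same argument would apply with $L=J$. They are instead a uniform arrangement of $n$ copies of each value. Such an arrangement is obtained from i.i.d. labels by relabelling randomly chosen surplus cells, whose number is $O_{\mathbb P}(\sqrt n)$.

Each relabelled point moves by $O(|t|)$. Let $\eta_n$ be the longest edge in any of the optimal matchings involved, for either labelling and any $|t|\le\delta_m$. Using each optimal matching as a competitor for the other labelling, we see that the costs differ by at most
$$O_{\mathbb P}(n^{-1/2})\,|t|\,(\eta_n+|t|).$$
This is negligible provided that $\eta_n\to0$ in probability.

To check this, consider two deterministic sequences of lists lying within $o(1)$ of $\Omega$, whose empirical measures tend to $\mu$. Any Hausdorff limit of their sets of optimally matched pairs is a cyclically monotone subset of $\overline\Omega\times\overline\Omega$ that contains the diagonal. If it contains $(x,y)$, then $|x-y|^2\le\sum_k|x_k-x_{k+1}|^2$ for every chain from $x$ to $y$ in $\overline\Omega$. Since $\Omega$ is open and connected, this sum can be made arbitrarily small. So $x=y$, and the longest edge tends to zero. ∎

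### A.4 Proof of Theorem 3.1 and Proposition 3.2

We begin with two facts that will be used again.

**Consistency.** Suppose that the data lie in a fixed compact subset of $I_b$, and that the empirical measure of each half of column $j$ tends to a law $\mu_j$. The maps $\varphi_\lambda^{-1}$ are uniformly Lipschitz on that compact set. Hence both criteria converge uniformly on $\Theta$ to the continuous function
$$M(\theta)=\sum_{j=2}^JW_2^2\big((\varphi_{\theta_j}^{-1})_\#\mu_j,\ (\varphi_{\theta_{j-1}}^{-1})_\#\mu_{j-1}\big).$$
If $\mu_j=(\varphi_{\theta_j^\star})_\#\mu$, then $\theta^\star$ is its only zero, by A3, and the minimizers tend to $\theta^\star$. This applies also to the permuted and locally perturbed data below.

**Minimization.** Put $h=\theta-\theta^\star$. Suppose that a criterion equals $\mathcal P_n(h,s)$ plus a remainder that is negligible in $(h,s)$, where $\mathcal P_n(\cdot,s)$ is a quadratic polynomial with leading part $h^\top\Gamma h$. For a possibly random $s=s_n$, let $\hat h$ minimize the criterion and let $h_0$ minimize $\mathcal P_n(\cdot,s)$. Assume that $s$, $\hat h$ and $h_0$ tend to zero in probability, and put $r_n=|h_0|+|s|+n^{-1/2}$.

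Since $\theta^\star$ is interior, we may compare the values of the criterion at $\hat h$ and $h_0$. This gives
$$(\hat h-h_0)^\top\Gamma(\hat h-h_0)\le o_{\mathbb P}(1)\,\big(|\hat h-h_0|^2+r_n^2\big).$$
It follows that
$$\hat h=h_0+o_{\mathbb P}(r_n),\qquad\text{and the minimum is }\mathcal P_n(h_0,s)+o_{\mathbb P}(r_n^2). \tag{13}$$

Now apply Lemma A.5, with $\tau$ the identity, to the families $\varphi^{-1}_{\theta_j^\star+h_j}\circ\varphi_{\theta_j^\star}$, whose velocities are $v_jh_j$. We obtain
$$\mathcal P_n(h)=\mathcal C(\varepsilon)+2h\cdot\Delta_n+h^\top\Gamma h .$$
Since $\sqrt n\Delta_n\rightharpoonup\mathcal N(0,\Sigma)$, Theorem 3.1 follows from (13).

For the uncorrected criterion, Proposition 3.3 with sample size $n$ gives
$$\mathcal P_n(h)=M_n(\theta^\star)+h\cdot(\mathfrak b_n+2\Delta_n)+h^\top\Gamma h .$$
Also $|\mathfrak b_n|\le C\kappa_n(\mathrm{id})\to0$, so (13) gives the expansion in Proposition 3.2.

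For dilations, the last coordinate of $\mathfrak b_n$ is $-\kappa_n(\mathrm{id})/\theta_J^\star$. Since $\rho$ is bounded, a point of one sample is at distance at least $cn^{-1/p}$ from the whole other sample with probability at least $1/2$, for small $c$. Thus $\kappa_n(\mathrm{id})\ge c^2n^{-2/p}/2$. This dominates $n^{-1/2}$ when $p\ge5$. ∎

### A.5 Proof of Theorem 4.1

Put $s=\widetilde\theta^n-\theta^\star=O_{\mathbb P}(n^{-1/2})$, with $s_1=0$. The criterion for $X^{(k)}$ at $\theta^\star+h$ has the form of Lemma A.5, with $\tau=\tau_k$ and
$$a_{(h,s),j,\ell}=\varphi^{-1}_{\theta_j^\star+h_j}\circ\varphi_{\theta_j^\star+s_j}\circ\varphi^{-1}_{\theta_\ell^\star+s_\ell}\circ\varphi_{\theta_\ell^\star}.$$
The lemma is uniform in $(h,s)$, so the dependence of $s$ on the data is harmless.

The velocity is $v_j(h_j-s_j)+v_\ell s_\ell$. The average of the last term over $\ell$ is the same in all columns, so it drops out of the differences. Therefore
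$$\mathcal P_n(h,s)=\mathcal C(\varepsilon^{\tau_k})+2(h-s)\cdot\Delta_n^k+(h-s)^\top\Gamma(h-s),\qquad\Delta_n^k=\Delta_n(\varepsilon^{\tau_k}).$$
By (13),
$$\begin{aligned}\widetilde\theta^{n,k}-\widetilde\theta^n&=-\Gamma^{-1}\Delta_n^k+o_{\mathbb P}(n^{-1/2}),\\T_n^{(k)}&=\mathcal C(\varepsilon^{\tau_k})-(\Delta_n^k)^\top\Gamma^{-1}\Delta_n^k+o_{\mathbb P}(1/n).\end{aligned} \tag{14}$$

By (4), $\Delta_n=n^{-1}\sum_{i,j}f_j(\varepsilon_{ij})$ for centred square-integrable functions $f_j$ with $\sum_jf_j=0$. Let $\tau_0$ be the identity. Given the permutations, $(\sqrt n\Delta_n^k)_{0\le k\le B}$ is a sum of independent terms satisfying Lindeberg's condition, and each component has covariance $\Sigma$.

For $k\ne k'$, let $N_{jl}$ count the entries sent to column $j$ by $\tau_k$ and to column $l$ by $\tau_{k'}$. Then $N_{jl}/n\to1/J$ in probability. The cross covariance $\sum_{j,l}(N_{jl}/n)\int f_jf_l^\top d\mu$ thus tends to zero, which proves the theorem. ∎

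### A.6 Proof of Theorem 4.2

Write $T_n=S(\varepsilon)$ for the statistic as a function of the array $\varepsilon$ in (1).

**STEP 1: Perturbing the array.**

Given a transverse direction, let $\varepsilon[s]$ be the array $\varepsilon_{ij}+s\zeta_j(\varepsilon_{ij})$. Apply Lemma A.5 with $\tau$ the identity and velocities $v_jh_j+s\zeta_j$. The linear coefficients of the resulting polynomial are $O_{\mathbb P}(n^{-1/2})$. Its quadratic part is positive definite in $(h,s)$, since it vanishes only if $h_j\cdot u_j+s\,u[\zeta_j]=0$ for all $j$.

Minimize in $h$ and use (13). For $s=s_n\to0$, the minimizer is $O_{\mathbb P}(|s|+n^{-1/2})$, and
$$S(\varepsilon[s])=S(\varepsilon)+\Xi_n\,s/\sqrt n+c_0s^2+o_{\mathbb P}(s^2+1/n), \tag{15}$$
where $c_0>0$ is a constant and $\Xi_n=O_{\mathbb P}(1)$ does not depend on $s$.

After a uniform permutation $\tau$, the perturbation has the same average velocity in every column. So Lemma A.5 and (13) give
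$$S(\varepsilon[s]^\tau)=S(\varepsilon^\tau)+o_{\mathbb P}(s^2+1/n). \tag{16}$$

**STEP 2: Absence of ties.**

Put $\mathcal D_n(\varepsilon)=n(S(\varepsilon)-S(\varepsilon^\tau))$. Under the assumptions of statement 1, we show that
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \mathbb P(|\mathcal D_n(\varepsilon)|\le\eta)=0. \tag{17}$$

Choose a smooth $\chi$, compactly supported in a ball on which $\rho$ is Lipschitz, such that $\zeta_J=\nabla\chi$ and $\zeta_j=0$ for $j<J$ form a transverse direction. This is possible because such functions form an infinite-dimensional space. By (15) and (16), for each fixed $x$,
$$\mathcal D_n(\varepsilon[x/\sqrt n])=\mathcal D_n(\varepsilon)+\Xi_nx+c_0x^2+o_{\mathbb P}(1).$$

Fix an integer $N$. By the formula for second divided differences, a quadratic with leading coefficient $c_0$ has modulus less than $c_0/(2N^2)$ at no more than two of the points $1/N,2/N,\dots,1$. Take $\eta=c_0/(4N^2)$. The probabilities $\mathbb P(|\mathcal D_n(\varepsilon[x/\sqrt n])|\le\eta)$ at these $N$ points then have sum at most $2+o(1)$. For large $n$, one of them is at most $3/N$.

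For small $s$, the map $\mathrm{id}+s\nabla\chi$ is a diffeomorphism of $\Omega$. It sends $\rho$ to a density $\rho_s$ with $|\rho_s/\rho-1|\le C|s|$, so $\int\rho^2/\rho_s\le1+Cs^2$. For the point $x$ just found, the Cauchy–Schwarz inequality gives
$$\mathbb P(|\mathcal D_n(\varepsilon)|\le\eta)^2\le(1+C/n)^n\ \mathbb P\big(|\mathcal D_n(\varepsilon[x/\sqrt n])|\le\eta\big)\le3e^C/N .$$
Letting $N\to\infty$ proves (17).

**STEP 3: The level.**

By (14) and Theorem 3.1 applied to $\varepsilon^{\tau_k}$, we have $T_n^{(k)}=S(\varepsilon^{\tau_k})+o_{\mathbb P}(1/n)$. The variables $S(\varepsilon),S(\varepsilon^{\tau_1}),\dots,S(\varepsilon^{\tau_B})$ are exchangeable. By (17), with probability tending to one they are distinct and in the same order as $T_n,T_n^{(1)},\dots,T_n^{(B)}$. So the rank of $T_n$ is asymptotically uniform, which is statement 1.

**STEP 4: The power.**

Evaluating the criterion for $X^{(k)}$ at $\widetilde\theta^n$ shows that
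$$T_n^{(k)}\le\mathcal C\big(Z(\widetilde\theta^n)^{\tau_k}\big). \tag{18}$$

In the setting of statement 2, $T_n\to\min M>0$. Given the data, each half-column on the right of (18) is a sample without replacement from the pooled residuals, which lie in a fixed compact set. So all the matching costs in (18) tend to zero in probability. This proves statement 2.

For statement 3, note that $\mathcal C(\varepsilon)$ is centred. Its variance is $o(1/n)$, by Lemma A.4 for the kernel $|z-y|^2$, whose slope is zero. Thus $\mathcal C(\varepsilon)$, $\mathcal C(\varepsilon^{\tau_k})$ and $S(\varepsilon)$ are $o_{\mathbb P}(n^{-1/2})$, and hence $o_{\mathbb P}(s_n^2)$. By Step 1,
$$T_n=c_0s_n^2(1+o_{\mathbb P}(1)),\qquad h:=\widetilde\theta^n-\theta^\star=O_{\mathbb P}(|s_n|).$$
The right side of (18) has the form of Lemma A.5 with the families $\varphi^{-1}_{\theta_\ell^\star+h_\ell}\circ\varphi_{\theta_\ell^\star}\circ(\mathrm{id}+s\zeta_\ell)$. These do not depend on $j$, so all $w_{t,j}$ vanish. Hence
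$$T_n^{(k)}\le\mathcal C(\varepsilon^{\tau_k})+o_{\mathbb P}(s_n^2)=o_{\mathbb P}(s_n^2),$$
which proves statement 3. ∎

### A.7 Auxiliary theorems

The first result is due to Xu. It is established in [24, Section 2.1], in the proof of Theorem 2 there.

**Theorem A.6.** *Let $\nu$ be a probability measure, and let $c_1,\dots,c_m\in L^1(\nu)$ have pairwise differences with atomless laws. Let $\xi_2,\dots,\xi_m$ be i.i.d. from $\nu$. Let $\iota(\xi)$ be the index given to $\xi$ in the optimal assignment of $\xi,\xi_2,\dots,\xi_m$ to $1,\dots,m$, and put $D_r=\nu(\iota=r)$. Then $D$ is uniform on the simplex, and $\iota$ is an optimal allocation of $\nu$ with masses $D$.*

The next is the Efron–Stein inequality [3, Theorem 3.1].

**Theorem A.7.** *Let $F$ be a square-integrable function of $m$ independent variables, and let $F_r$ be any square-integrable function of all of them except the $r$-th. Then $\operatorname{Var}F\le\sum_r\mathbb E(F-F_r)^2$.*

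The last collects two classical facts, from [18, Section 1.1.9] and [23, Chapter I, Theorem 1.4].

**Theorem A.8.** *A bounded Lipschitz domain $\Omega$ is a finite union of open sets, each star-shaped with respect to a ball. Every field in $L^2(\Omega;\mathbb R^p)$ that is orthogonal to $\nabla H^1(\Omega)$ is an $L^2$ limit of divergence-free fields in $C_c^\infty(\Omega;\mathbb R^p)$.*
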